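# Sharp Convergence Rates of Subsampled Hessian Newton Methods with Truncated Conjugate Gradient

Claude

*Autonomous unpublished manuscript*

**Keywords:** Subsampled Hessian, Conjugate gradient, Iteration complexity, Large-scale classification.

## Abstract

Subsampled Hessian Newton methods save time by estimating the Hessian from a few instances and by stopping the conjugate gradient (CG) procedure early. Wang, Huang and Lin correct the resulting direction through a two-variable sub-problem and prove that the gradients tend to zero. Later rates for subsampled Newton-CG methods are either slower than that of gradient descent, or require a large sample and an accurate linear solve. In this work, we give a rate for the unmodified algorithm that holds for every sample size $s$, CG limit $q$ and CG tolerance $\sigma$. For regularized linear models with condition number bound $\kappa$, the expected error on quadratic problems, and near the solution on smooth problems, is halved every
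$$O\big(1+\kappa(\sigma^2+q^{-3}+s^{-1}\log 4s)\big)$$
iterations. For logistic regression and maximum entropy we also give an explicit global iteration count. The main idea is that a monotonicity property of CG makes the losses from sampling and truncation add instead of multiply. We prove lower bounds that match the rate up to a constant when $\log^4\kappa\le s\le\kappa^{0.9}$, and up to the logarithm in all cases. In particular, about $s^{1/3}$ CG steps give the same guarantee as an exact solve.

## 1 Introduction

Many supervised learning models are trained on instances $(y_i,x_i)$, $i=1,\dots,l$, by solving
$$\min_{w\in\mathbb R^n} f(w),\quad\text{where } f(w)\equiv\frac12w^Tw+\frac1l\sum_{i=1}^l f_i(w). \tag{1}$$
Here $f_i(w)=C\xi(w;x_i,y_i)$, where $\xi$ is a loss function and $C$ is the regularization parameter. We assume that each $f_i$ is convex with an $L$-Lipschitz gradient. We also assume that its Hessian, or generalized Hessian, $A_i(w)$ satisfies
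$$0\preceq A_i(w)\preceq LI,\qquad \operatorname{tr}A_i(w)\le\rho L \tag{2}$$
for some $\rho\ge1$. The value $\rho=n$ is always valid. For logistic regression, l2-loss SVM and maximum entropy we can take $\rho=1$. Let $\kappa=1+L$. The full Hessian and the subsampled Hessian of a set $S$ of $s$ instances are
$$H(w)=I+\frac1l\sum_{i=1}^lA_i(w),\qquad H_S(w)=I+\frac1s\sum_{i\in S}A_i(w).$$

Byrd et al. [2011] obtain a search direction by applying at most $q$ CG steps, with relative tolerance $\sigma$, to the Newton system of $H_S$. Wang et al. [2015] then minimize the full quadratic model over the plane spanned by this direction and a second one. Their Theorem 1 states that $\nabla f(w_k)\to0$ for any choice of the second direction. It does not say how the speed depends on $s$, $q$ or $\sigma$, and they leave the selection of $q$ as an open issue.

In this work, we show that with random samples the speed of their algorithm is governed by
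$$N\equiv1+\kappa\left(\sigma^2+\frac{\min\{q,\rho\}}{q^3}+\frac{\log(4\rho s)}{s}\right). \tag{3}$$
The expected error contracts by a factor $1-\Omega(1/N)$, from the start on quadratic problems and eventually on smooth ones. No lower bound on $s$ or $q$ is imposed, and no damping term is added.

Section 2 describes the algorithm and the known guarantees. In Section 3, we bound the quality of a truncated subsampled direction. The convergence theorem is proved in Section 4 and applied to three learning problems in Section 5. Section 6 gives the lower bounds.

## 2 Subsampled Hessian Newton-CG Method and Its Known Guarantees

Write $g_k=\nabla f(w_k)$, $H_k=H(w_k)$ and $\Delta_k=f(w_k)-f(w^*)$, where $w^*$ solves (1). The following is Algorithm 2 of Wang et al. [2015] with uniformly drawn subsets. They set $w_0=0$ and $\bar d_0=0$; we allow both to be arbitrary.

**Algorithm 1.** Given $w_0$, $1\le s\le l$, $q\ge1$, $\sigma\in[0,1)$ and $\eta\in(0,1/4]$, repeat for $k=0,1,\dots$ while $g_k\ne0$:

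1. Draw a uniformly random subset $S_k$ of size $s$, independently of the past.
2. Apply CG, started at zero, to $H_{S_k}d=-g_k$. Let $d_k$ be the first iterate satisfying
$$\|H_{S_k}d_k+g_k\|\le\sigma\|g_k\|, \tag{4}$$
or the $q$th iterate if that comes earlier.
3. Choose any vector $\bar d_k$. Let $p_k$ minimize $g_k^Tp+\frac12p^TH_kp$ over $\operatorname{span}\{d_k,\bar d_k\}$.
4. Set $w_{k+1}=w_k+\alpha_kp_k$, where $\alpha_k$ is the first of $1,\frac12,\frac14,\dots$ with
$$f(w_k+\alpha_kp_k)\le f(w_k)+\eta\alpha_kg_k^Tp_k. \tag{5}$$

If the algorithm stops, later iterates are taken to equal $w^*$. We assume exact arithmetic, and $\mathbb E_k$ denotes expectation given everything before $S_k$ is drawn.

Define $\delta_k,\nu_k\ge0$ by
$$\delta_k^2=p_k^TH_kp_k=-g_k^Tp_k,\qquad \nu_k^2=g_k^TH_k^{-1}g_k .$$
The direction $p_k$ reduces the quadratic model by $\delta_k^2/2$, while the full Newton direction reduces it by $\nu_k^2/2$. The plane in step 3 contains $d_k$, so
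$$\frac{(g_k^Td_k)^2}{d_k^TH_kd_k}\le\delta_k^2\le\nu_k^2. \tag{6}$$

Existing rates for closely related methods fall into three groups. We state them in our notation.

1. *Global rates.* Roosta-Khorasani and Mahoney [2016, Theorem 3] use $s=\Omega(\kappa\log n)$. They obtain the factor $1-\Omega(\kappa^{-2})$ if the relative residual is $O(\kappa^{-1/2})$, and $1-\Omega(\kappa^{-3})$ for a constant relative residual. Bollapragada et al. [2016, Theorem 2.1] obtain $1-\Omega(\kappa^{-2})$ for any $s$, with exact solves.

2. *Fast local rates.* Erdogdu and Montanari [2015], Xu et al. [2016] and Li et al. [2019] take a sample large enough to approximate the Hessian. With uniform sampling, this needs $s=\Omega(\kappa)$ in the worst case. The closest result to ours is Theorem 3.2 of Bollapragada et al. [2016], which treats a fixed number of CG steps. It halves the error when $q$ is of order $\sqrt\kappa\log\kappa$ and $s$ is, in the worst case, of order $\kappa^2$. For ridge regression, Ma et al. [2026] remove a logarithmic factor from the size of fresh column sketches. They use exact solves, and their sizes exceed the effective dimension.

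3. *Modified methods for small samples.* Ye et al. [2017, 2021] add a tuned multiple of the identity to $H_S$, with or without momentum. Subedi et al. [2026] average stopped gradient flows over many small Gaussian sketches. They measure a direction by the ratio of the two outer terms in (6), as we do.

To our knowledge, no earlier result determines the rate of the undamped Newton-CG iteration when the sample is too small to approximate $H$ and CG is stopped far from the solution.

## 3 Quality of Truncated Subsampled-Hessian Newton Directions

In this section we compare $\delta_k$ with $\nu_k$. We fix an iteration, drop its index, and write $B=H_S$, so that $I\preceq B\preceq\kappa I$.

Let $d^0=0,d^1,\dots,d^J=-B^{-1}g$ be the iterates of CG run to completion, with residuals $r^j=g+Bd^j$. We use two standard facts [Hestenes and Stiefel, 1952]. First, $d^j$ minimizes $g^Td+\frac12d^TBd$ over $K_j=\operatorname{span}\{g,Bg,\dots,B^{j-1}g\}$. Second, $r^0,\dots,r^{j-1}$ form an orthogonal basis of $K_j$. Put
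$$\phi_j=-g^Td^j=(d^j)^TBd^j,\qquad \phi_*=g^TB^{-1}g .$$
The first fact gives
$$\frac{\|g\|^2}{\|B\|}\le\phi_1\le\dots\le\phi_J=\phi_*, \tag{7}$$
$$\phi_*-\phi_j=(r^j)^TB^{-1}r^j=\min_Q\ g^TQ(B)^2B^{-1}g, \tag{8}$$
where $Q$ ranges over polynomials of degree at most $j$ with $Q(0)=1$. We write $d$ for the iterate returned in step 2, and $\phi=-g^Td$.

### 3.1 Effect of Truncation

The first lemma shows that the angle between $d^j$ and $-g$ never decreases with $j$.

**Lemma 1.** *The ratio $\|d^j\|/\phi_j$ is non-decreasing for $1\le j\le J$. In particular, $\|d\|^2\le\phi^2/\phi_*$.*

*Proof.* For $i<j$, the vector $d^i\in K_j$ is orthogonal to $r^j$. Hence
$$(r^i)^Td^j=g^Td^j+(d^i)^T(r^j-g)=\phi_i-\phi_j .$$
Expanding $d^j$ in the residuals,
$$\frac{\|d^j\|^2}{\phi_j^2}=\sum_{i=0}^{j-1}\frac{(1-\phi_i/\phi_j)^2}{\|r^i\|^2}. \tag{9}$$
When $j$ grows, no term decreases by (7), and a non-negative term is added. At $j=J$ the left side equals $g^TB^{-2}g/\phi_*^2$, which is at most $1/\phi_*$ because $B\succeq I$. □

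**Lemma 2.** *We have $\phi_*/\phi\le\chi$, where $\chi\equiv1+\sigma^2\kappa+2L\min\{q,\rho\}/q^3$.*

*Proof.* If (4) holds, then (7) and (8) give $\phi_*-\phi\le\sigma^2\|g\|^2\le\sigma^2\kappa\phi$.

Otherwise $d=d^q$. Let $\tau>0$, and suppose that the eigenvalues of $B$ above $1+\tau$ are $b_1,\dots,b_{q-\ell}$ with $\ell\ge1$. Let $T_\ell$ be the Chebyshev polynomial and $y(x)=1+2(1-x)/\tau$. Take
$$Q(x)=\frac{T_\ell(y(x))}{T_\ell(y(0))}\prod_{i=1}^{q-\ell}\Big(1-\frac x{b_i}\Big).$$
Define $\theta>0$ by $\cosh\theta=1+2/\tau$. On the spectrum of $B$ we have $|Q|\le1/\cosh\ell\theta$. By (8), $\phi\ge\phi_*\tanh^2\ell\theta$, and therefore
$$\frac{\phi_*}{\phi}\le1+\frac1{\sinh^2\ell\theta}\le1+\frac1{\ell^2\sinh^2\theta}\le1+\frac{\tau}{4\ell^2}.$$

With $\tau=L$ we have $\ell=q$, which gives the bound $1+L/(4q^2)$. With $\tau=3\rho L/q$, the inequality $\operatorname{tr}(B-I)\le\rho L$ leaves at most $q/3$ eigenvalues above $1+\tau$. Then $\ell\ge2q/3$, which gives the bound $1+27\rho L/(16q^3)$. The smaller of the two is at most $\chi$. □

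### 3.2 Effect of Sampling

Let $A=H-I$ and $A_S=B-I$. Define $\Lambda=\max\{0,\lambda_{\max}(A-2A_S)\}$, so that
$$H\preceq2B+\Lambda I. \tag{10}$$

**Lemma 3.** *For every $s$, $\ \mathbb E\Lambda\le\dfrac{4L}{3s}\log(4\rho s)$.*

*Proof.* Let $\theta=3/(4L)$, $X=\theta\sum_{i\in S}(A-2A_i)$ and $\zeta(x)=e^x-1-x$.

The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement; see Hoeffding [1963, Theorem 4] and, for matrices, Gross and Nesme [2010]. The map $X\mapsto\operatorname{tr}\zeta(X)$ is convex. To bound its expectation, we may thus assume that the $s$ indices are independent.

By (2) and the convexity of $e^{-2\theta x}$ on $[0,L]$,
$$\mathbb Ee^{-2\theta A_i}\preceq I-\frac{1-e^{-3/2}}{L}A\preceq I-\theta A\preceq e^{-\theta A}.$$
The logarithm is operator monotone, so $\log\mathbb Ee^{-2\theta A_i}\preceq-\theta A$.

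For independent symmetric random matrices $Y_i$, Lemma 3.4 of Tropp [2012] states that
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{Y_i}\Big).$$
Apply it to the constant matrix $\theta sA$ and the $s$ matrices $-2\theta A_i$. This gives $\mathbb E\operatorname{tr}e^X\le n$. Since $\mathbb EX=-\theta sA$,
$$\mathbb E\operatorname{tr}\zeta(X)\le\theta s\operatorname{tr}A\le\tfrac34\rho s .$$

Return to sampling without replacement. Because $\zeta\ge0$ and $\zeta(0)=0$, we have $\zeta(\theta s\Lambda)\le\operatorname{tr}\zeta(X)$. Also $e^x\le2+2\zeta(x)$ for all $x$. Jensen's inequality now yields
$$e^{\theta s\,\mathbb E\Lambda}\le2+\tfrac32\rho s\le4\rho s.\qquad\square$$

### 3.3 Combining the Two Effects

**Lemma 4.** *At every iteration and for every choice of $\bar d_k$,*
$$\mathbb E_k[\nu_k/\delta_k]\le2\sqrt N,\qquad\text{and hence}\qquad\mathbb E_k[\delta_k^2]\ge\frac{\nu_k^2}{4N}.$$

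*Proof.* From (6), (10) and Lemmas 1 and 2,
$$\frac1{\delta^2}\le\frac{d^THd}{\phi^2}\le\frac2\phi+\Lambda\frac{\|d\|^2}{\phi^2}\le\frac{2\chi+\Lambda}{\phi_*}. \tag{11}$$
Let $v=H^{-1}g$ and $Z=v^TBv/\nu^2$. Since $\mathbb E_kB=H$, we have $\mathbb E_kZ=1$. The Cauchy–Schwarz inequality gives $\nu^4=(g^Tv)^2\le\phi_*\,v^TBv$, that is, $\nu^2/\phi_*\le Z$. Therefore
$$\mathbb E_k\frac\nu\delta\le\mathbb E_k\sqrt{Z(2\chi+\Lambda)}\le\sqrt{2\chi+\mathbb E_k\Lambda}\le2\sqrt N,$$
where the last step uses Lemma 3 and (3). The second claim follows from Jensen's inequality. □

### 3.4 Relations with Prior Works

The expansion of a CG iterate in its residuals goes back to Hestenes and Stiefel [1952]. Removing large eigenvalues from the Chebyshev bound is the technique of Axelsson and Lindskog [1986]. Spielman and Woo [2009] combined it with a trace bound to obtain a cube-root iteration count. The use of $e^x-1-x$ to replace the dimension by a trace is taken from Hsu et al. [2012].

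The new step is (11). The usual estimate $\|d\|^2\le d^TBd=\phi$ gives only $\phi_*/\delta^2\le\chi(2+\Lambda)$, a product that can be of order $\kappa^2$. Lemma 1 replaces it by the sum $2\chi+\Lambda$. A direction that loses much from truncation is also short, so it is less exposed to the curvature that the sample missed.

## 4 Convergence

### 4.1 A Bound for Every Sequence of Samples

We first record a routine quantitative form of Theorem 1 of Wang et al. [2015]. It uses neither randomness nor convexity.

**Lemma 5.** *Let $f$ be any function with an $L_f$-Lipschitz gradient. Assume $mI\preceq H_{S_k}\preceq MI$ and $\bar mH_{S_k}\preceq H_k\preceq\bar MH_{S_k}$, with positive constants. Then*
$$f(w_k)-f(w_{k+1})\ge\frac{\eta}{M\bar M}\min\Big\{1,\frac{(1-\eta)m\bar m}{L_f}\Big\}\|g_k\|^2 .$$

*Proof.* By (6) and (7), $\delta_k^2\ge\phi/\bar M\ge\|g_k\|^2/(M\bar M)$. Because $\|p_k\|^2\le\delta_k^2/(m\bar m)$,
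$$f(w_k+\alpha p_k)\le f(w_k)-\alpha\delta_k^2+\frac{L_f\alpha^2\delta_k^2}{2m\bar m}.$$
Thus (5) holds for every $\alpha\le2(1-\eta)m\bar m/L_f$. Backtracking returns either $1$ or at least half of this value, and (5) gives the claim. □

For (1), Lemma 5 applies with $m=1$ and $M=\bar M=1/\bar m=L_f=\kappa$. Strong convexity gives $\|g_k\|^2\ge2\Delta_k\ge\|w_k-w^*\|^2$. Hence $w_k\to w^*$, uniformly over all sequences of samples and second directions.

### 4.2 Rate of Convergence

For the global iteration count we use the condition
$$H(w)=\nabla^2f(w)\quad\text{and}\quad H(w+v)\preceq e^{R\|v\|}H(w),\qquad\forall w,v. \tag{12}$$
This is the form of self-concordance that Bach [2010] used for logistic regression.

**Theorem 1.** *Apply Algorithm 1 to (1) under assumption (2), with any $s$, $q$, $\sigma$ and any second directions. Let $N$ be given by (3).*

1. *If each $f_i$ is quadratic with Hessian $A_i$, then for all $k$,*
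$$\mathbb E\Delta_k\le\Big(1-\frac1{4N}\Big)^k\Delta_0 .$$

2. *Suppose that near $w^*$ the function $f$ is twice continuously differentiable and $H=\nabla^2f$. There is a non-random $k_0$ such that for $k\ge k_0$,*
$$\alpha_k=1\quad\text{and}\quad\mathbb E_k\Delta_{k+1}\le\Big(1-\frac1{5N}\Big)\Delta_k .$$
*Moreover, $\sup_k(1-\frac1{5N})^{-k}\Delta_k<\infty$ almost surely.*

3. *Suppose that (12) holds, and let $\Gamma=R^2\Delta_0$ and $0<\epsilon\le\Delta_0$. The first index $T$ with $\Delta_T\le\epsilon$ satisfies*
$$\mathbb ET\le8N\Big(1+\log\frac{\Delta_0}\epsilon\Big)+16N\,\Gamma^{1/2}+\frac{20\sqrt N}{\eta}\big(\Gamma^{1/2}+\Gamma^{3/4}\big).$$

*Proof.* *Part 1.* The quadratic model is exact. Thus $\alpha_k=1$, $\Delta_k=\nu_k^2/2$, and
$$\Delta_{k+1}=(1-\delta_k^2/\nu_k^2)\Delta_k. \tag{13}$$
Lemma 4 gives the result.

*Part 2.* We have $\|p_k\|\le\delta_k\le\nu_k\le\|g_k\|$. By Section 4.1, $w_k\to w^*$ and $p_k\to0$ uniformly. The Hessian is continuous near $w^*$ and bounded below by $I$, so Taylor's theorem gives
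$$f(w_k)-f(w_k+p_k)=(1+o(1))\frac{\delta_k^2}2,\qquad\Delta_k=(1+o(1))\frac{\nu_k^2}2 .$$
Both $o(1)$ terms are bounded in absolute value by a non-random sequence tending to zero. The unit step is therefore accepted for large $k$, and Lemma 4 gives the contraction. It follows that $(1-\frac1{5N})^{-k}\Delta_k$, $k\ge k_0$, is a non-negative supermartingale, so it is almost surely bounded.

*Part 3.* We drop the index $k$ and first bound the decrease in terms of $\delta$. From (12) and $\|p\|\le\delta$,
$$f(w+\alpha p)\le f(w)-\alpha\delta^2+\tfrac12\alpha^2\delta^2e^{\alpha R\delta}.$$
If $R\delta\le0.4$, then $e^{R\delta}<3/2$. The unit step is accepted, and $f$ decreases by at least $\delta^2/4$.

If $R\delta>0.4$, note that every $\alpha\le1/(1+R\delta)$ satisfies $\alpha e^{\alpha R\delta}\le1$, and hence (5). The accepted step is then at least $1/(2+2R\delta)\ge1/(7R\delta)$, and $f$ decreases by at least $\eta\delta/(7R)$.

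In both cases the decrease is at least $(4u^2+7Ru/\eta)^{-1}$, where $u=1/\delta$. This function of $u$ is convex and decreasing. Jensen's inequality and Lemma 4 give
$$\mathbb E_k[\Delta_k-\Delta_{k+1}]\ge\Big(\frac{16N}{\nu^2}+\frac{14R\sqrt N}{\eta\nu}\Big)^{-1}. \tag{14}$$

Next we bound $\nu$ from below. Let $v=w^*-w$ and $x=R\|v\|\le R\sqrt{2\Delta}$. By (12), $H(w+tv)\succeq e^{-tx}H(w)$ for $t\ge0$. Since $\int_0^1(1-t)e^{-tx}dt\ge1/(2+x)$,
$$\Delta\le-g^Tv-\frac{v^THv}{2+x}\le\frac{(2+x)\nu^2}4 .$$
Thus $\nu^{-2}\le(1+R\sqrt\Delta)/(2\Delta)$. The right side of (14) is then at least $1/\Psi(\Delta_k)$, where
$$\Psi(t)=8N\big(t^{-1}+Rt^{-1/2}\big)+\frac{10\sqrt N}\eta\big(Rt^{-1/2}+R^{3/2}t^{-1/4}\big).$$

We finish with a standard drift argument [Johannsen, 2010]. The function $\Phi(t)=\int_0^t\Psi(\max\{u,\epsilon\})\,du$ is non-negative and concave. If $\Delta_k>\epsilon$, then
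$$\mathbb E_k[\Phi(\Delta_k)-\Phi(\Delta_{k+1})]\ge\Psi(\Delta_k)\,\mathbb E_k[\Delta_k-\Delta_{k+1}]\ge1 .$$
Summing over $k<\min\{T,K\}$ and letting $K\to\infty$ gives $\mathbb ET\le\Phi(\Delta_0)$. The term $8N/t$ contributes $8N(1+\log(\Delta_0/\epsilon))$ to $\Phi(\Delta_0)$. Each other term contributes at most its integral over $(0,\Delta_0]$, which proves the bound. □

## 5 Examples: Logistic Regression, l2-loss Linear SVM and Maximum Entropy

We check the assumptions for the three problems to which Wang et al. [2015] apply their theorem. Let $U=\max_i\|x_i\|$ and $w_0=0$, and regard $\eta$ as a constant.

### 5.1 Logistic Regression

Here $A_i=C\,D(y_iw^Tx_i)\,x_ix_i^T$, where $D(t)=e^{-t}/(1+e^{-t})^2\le1/4$. Thus (2) holds with $L=CU^2/4$ and $\rho=1$. Since $|(\log D)'|\le1$, (12) holds with $R=U$. Finally, $\Delta_0\le C\log2$, so $\Gamma\le3\kappa$. Theorem 1 gives
$$\mathbb ET=O\Big(N\log\frac{\Delta_0}\epsilon+N\kappa^{1/2}+N^{1/2}\kappa^{3/4}\Big). \tag{15}$$

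When $\rho=1$ we always have $N\le5\kappa$. Hence (15) is $O(\kappa\log(\Delta_0/\epsilon)+\kappa^{3/2})$ for every $s$, $q$ and $\sigma$. When $N=O(1)$ it is $O(\log(\Delta_0/\epsilon)+\kappa^{3/4})$. The global rates quoted in Section 2 give $O(\kappa^2\log(\Delta_0/\epsilon))$ at best.

### 5.2 l2-loss Linear SVM

The generalized Hessian is $A_i=2Cx_ix_i^T$ if $y_iw^Tx_i<1$, and zero otherwise. So $L=2CU^2$ and $\rho=1$, and Lemmas 4 and 5 hold at every iteration. If no instance satisfies $y_ix_i^Tw^*=1$, then $f$ is quadratic near $w^*$ and part 2 of Theorem 1 applies.

### 5.3 Maximum Entropy

Let $P$ be the vector of the $K$ class probabilities of $x_i$. Then $A_i=C(\operatorname{diag}P-PP^T)\otimes x_ix_i^T$. Its trace is at most $CU^2$, so we take $L=CU^2$ and $\rho=1$.

Moving $w$ by $v$ multiplies each $P_y$ by at most $e^{2U\|v\|}$. Because
$$u^T(\operatorname{diag}P-PP^T)u=\min_t\sum_yP_y(u_y-t)^2,$$
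(12) holds with $R=2U$. Also $\Delta_0\le C\log K$. Thus (15) holds with $\kappa\log K$ in place of its two explicit occurrences of $\kappa$.

### 5.4 Selection of the CG Limit

For all three problems, the choice
$$q=\lceil s^{1/3}\rceil,\qquad\sigma=(2s)^{-1/2}$$
gives $N=O(1+\kappa s^{-1}\log4s)$. This is the order obtained with exact solves, and the choice does not require knowledge of $\kappa$. If $l$ permits $s\approx\kappa\log\kappa$, then $q\approx\kappa^{1/3}$ and $\sigma\approx\kappa^{-1/2}$ give $N=O(1)$. The CG procedure then uses $O(\kappa^{4/3}\log\kappa)$ products $A_iv$ per iteration.

## 6 Lower Bounds

All problems in this section have $f_i(w)=\frac12w^TA_iw+g_0^Tw$ and $w_0=0$, so we may prescribe the initial gradient $g_0$. Identity (13) holds, and multiplying the gradient by a nonzero scalar multiplies the CG direction by the same scalar. We may therefore rescale the gradient at each iteration. All constants in $O(\cdot)$ are absolute.

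### 6.1 Arbitrary Second Directions

Let $z=\min\{s,\kappa/s\}$. Put $\omega=1+\max\{0,\log z\}$ if $s\ge\log^4\kappa$, and $\omega=1$ otherwise. Define
$$\underline N=1+\kappa\Big(\sigma^2+\frac{\min\{q,\rho\}}{q^3}+\frac\omega s\Big). \tag{16}$$
We always have $N=O(\underline N\log4\rho s)$. If $\rho\le s$ and $\log^4\kappa\le s\le\kappa^{0.9}$, then $z\ge s^{1/9}$, and so $N=\Theta(\underline N)$.

**Theorem 2.** *There is an absolute constant $c$ with the following property. For all $L,\rho,s,q,\sigma$ with $\underline N>c$, there are a quadratic problem satisfying (2) and a rule for $\bar d_k$ such that*
$$\mathbb E\Delta_k\ge(1-c/\underline N)^k\Delta_0>0,\qquad\forall k.$$

*Proof.* Each of the three terms in parentheses in (16) is at most $1$. By taking $c$ large, we may assume that $\kappa$ times the largest term exceeds any given constant. In particular, $L\ge\kappa/2$. It suffices to give an example for the largest term, or for the first term if $\sigma>1/2$.

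*The CG limit, with $\sigma\le1/2$.* We use the classical extremal spectrum for CG; compare Greenbaum [1979]. Let $\tau=L\min\{q,\rho\}/q$. We may assume $\tau\ge8q^2$. Let every $A_i$ be the diagonal matrix with entries
$$\tfrac\tau2\big(1-\cos(j\pi/q)\big),\qquad j=0,\dots,q .$$
Its trace is $\tau(q+1)/2\le\rho L$, so (2) holds, and $H_S=H$.

Let the squared entries of $g$ be $\frac12,1,\dots,1,\frac12$, and let $y$ be as in the proof of Lemma 2. By discrete orthogonality of cosines, the vectors $T_j(y(H))g$, $0\le j\le q$, are orthogonal and have squared norms at least $\|g\|^2/2$. The CG residuals are therefore
$$r^j=T_j(y(H))g/T_j(y(0)).$$
We have $T_j(y(0))^2\le\cosh^2(2q/\sqrt\tau)\le e^{4q^2/\tau}<2$. Thus $\|r^j\|>\|g\|/2$, and CG takes all $q$ steps.

With $\bar d_k=0$ we get $p=d$, and the next gradient is $r^q$. The matrix $T_q(y(H))$ is diagonal with entries $\pm1$, so the same situation recurs. At every iteration,
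$$\Delta_{k+1}/\Delta_k=T_q(y(0))^{-2}\ge1-4q^2/\tau .$$

*Steering by the second direction.* In the remaining examples we use $\bar d_k$ to restore a bad configuration. Knyazev and Lashuk [2007] use variable preconditioners in a similar spirit.

Let $H=\operatorname{diag}(1,hI)$ and $g=(e,\gamma)$, with a scalar $e\ge1$. Suppose that $g'=(e',\gamma')$ satisfies $e'\ne0$ and $d^Tg'=0$. Let $t$ minimize $(tg'-g)^TH^{-1}(tg'-g)$, and set $\bar d=H^{-1}(tg'-g)$. The gradient at $w+\bar d$ is $tg'$, which is orthogonal to both $d$ and $\bar d$. Hence $p=\bar d$, and $\delta^2$ equals the minimum value. Comparing $t$ with $e/e'$ and using $\nu^2\ge1$,
$$\frac{\delta^2}{\nu^2}\le\frac1h\Big\|\gamma-\frac e{e'}\gamma'\Big\|^2. \tag{17}$$
When the right side is less than $1$, the next gradient is a nonzero multiple of $g'$.

*The CG tolerance.* Let every $A_i$ be $\operatorname{diag}(0,L/2,L/2)$, so that $h=1+L/2$. Take $g=(1,\gamma)$ with $\|\gamma\|=1/\sigma>1$. One CG step gives
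$$\frac{\|r^1\|}{\|g\|}=\frac{(h-1)\|\gamma\|}{1+h\|\gamma\|^2}\le\sigma,$$
so $d$ is parallel to $g$. Choose $\gamma'\in\mathbb R^2$ with $\|\gamma'\|=1/\sigma$ and $\gamma^T\gamma'=-1$, and let $e'=1$. Then $g'$ has the same form as $g$, and (17) gives $\delta^2/\nu^2\le8/(\sigma^2L)$ at every iteration.

*The sample size: common construction.* Use coordinates $0,1,\dots,b$. Each $A_i$ is $L$ times the projection onto one of the coordinates $1,\dots,b$, and these occur equally often. Then $h=1+L/b$. Call such a coordinate *missed* if it does not occur in $S$. For $0<a^2\le1/2$, let
$$G=\{(e,\gamma):\ 1\le e\le1+2a^2,\ \gamma_j^2=a^2\ \forall j\}.$$

Let $g\in G$. The direction $d$ is a polynomial in the diagonal matrix $H_S$ applied to $g$. If its entry $d_{(0)}$ in coordinate $0$ is nonzero, then
$$d=\frac{d_{(0)}}e\,(e,\psi_1\gamma_1,\dots,\psi_b\gamma_b),\qquad\psi_j=1\text{ for missed }j .$$
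Obtain $\gamma'$ from $\gamma$ by reversing the signs in a set $F$. Then $d^Tg'=0$ for
$$e'=\frac{a^2}e\Big(\sum_{j\in F}\psi_j-\sum_{j\notin F}\psi_j\Big).$$
Adding an index with $0<\psi_j\le1$ to $F$ increases $e'$ by at most $2a^2$. Suppose that successive such additions take $e'$ from below $1$ to at least $1$. At the first crossing, $g'\in G$. Since $|1-e/e'|\le2a^2$, (17) gives
$$\delta^2/\nu^2\le(8a^2|F|+8a^6b)/h. \tag{18}$$

*The sample size: bounded $\omega$.* Take $l=b=5s$ and $a^2=1/(2s)$. Now $H_S$ has two distinct eigenvalues, so $d$ is either parallel to $g$ or equal to $-H_S^{-1}g$. In both cases $0<\psi_j\le1$ for all $j$.

For $F=\emptyset$ we have $e'<0$. For $F=\{1,\dots,b\}$, the $4s$ missed coordinates give $e'\ge4sa^2/2=1$. A crossing thus exists for every sample, and (18) gives $\delta^2/\nu^2\le25/h\le125s/L$.

*The sample size: large $\omega$.* In the remaining case, $z$ and hence $s$ exceed any given constant, and $\log\kappa\le s^{1/4}$. Since $\omega/s$ is the largest term, both $\sigma^2$ and $q^{-3}$ are at most $2s^{-1}\log s$. Set
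$$b=\lceil16s/\log z\rceil,\qquad\mu=(1-1/b)^s\ge e^{-2s/b}\ge z^{-1/8},\qquad a^2=\frac6{b\mu}.$$
Then $a^2\le1/2$, $a^6b\le1$, and $\|g\|^2\le4+6/\mu\le10z^{1/8}$ on $G$. Let $l\ge3\kappa s^2$ be a multiple of $b$. The sample can then be coupled to agree with $s$ independent draws, except with probability $s^2/l\le1/(3\kappa)$.

Call a sample *good* if the number of missed coordinates lies in $[b\mu/2,3b\mu/2]$ and no coordinate occurs $q$ or more times. For independent draws, the bounded differences inequality [McDiarmid, 1989] and a union bound show that the two requirements fail with probabilities at most
$$2\exp\Big(-\frac{(b\mu)^2}{2s}\Big)\qquad\text{and}\qquad b\binom sqb^{-q}\le b\Big(\frac{3s}{bq}\Big)^q .$$
We have $(b\mu)^2/s\ge s^{3/4}/\log^2s$, $s/b\le\log s$ and $q\ge(s/(2\log s))^{1/3}$. For large $s$, both bounds are at most $\frac13\exp(-s^{1/4})\le1/(3\kappa)$. The sample is therefore good with probability at least $1-1/\kappa$.

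For a good sample, $H_S$ has at most $q$ distinct eigenvalues, so CG ends with (4) satisfied. For large $s$ we have $\sigma\|g\|\le1/2$, and coordinate $0$ of (4) gives $|d_{(0)}|/e\ge1/2$. Also $\|H_Sd\|\le2\|g\|$, and the diagonal entries of $H_S$ in the sampled coordinates are at least $L/s\ge z/2$. Therefore
$$a^2\Big|\sum_{j\text{ not missed}}\psi_j\Big|\le2\cdot\|g\|\cdot\frac2z\cdot2\|g\|\le80z^{-7/8}\le1 .$$

The sum of $a^2$ over the missed coordinates lies in $[3,9]$. Thus $e'<0$ for $F=\emptyset$, and $e'\ge(3-1)/2=1$ when $F$ is the set of missed coordinates. A crossing exists with $a^2|F|\le9$, and (18) gives $\delta^2/\nu^2\le80/h$.

After a sample that is not good, choose the second directions arbitrarily. Restricting to runs in which all samples are good,
$$\mathbb E\Delta_k\ge\big((1-1/\kappa)(1-80/h)\big)^k\Delta_0 .$$
Both $1/\kappa$ and $1/h$ are $O(s/(\kappa\omega))$, which completes the proof. □

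Replacing $\bar d_0$ by zero cannot decrease $\Delta_1$. The bound for $k=1$ therefore also holds under the convention $\bar d_0=0$ of Wang et al. [2015], whatever rule is used later.

### 6.2 Using the Previous Direction

The sampling examples above use specially chosen second directions. We now show that the term $\kappa/s$ is also unavoidable, over all iterations, for the two rules that Wang et al. [2015] call Method 1 and Method 2.

**Theorem 3.** *There are absolute constants $c,c'$ with $c>c'$ such that the following holds. Suppose that $\min\{s,q\}\ge c\log\kappa$, $\kappa\ge cs$ and $\sigma\le1/c$. Then there is a quadratic problem satisfying (2), with rank-one $A_i$, on which*
$$\mathbb E\Delta_k\ge(1-c's/\kappa)^k\Delta_0>0,\qquad\forall k.$$
*This holds both for the rule $\bar d_k=0$ and for the rule $\bar d_0=0$, $\bar d_k=d_{k-1}$.*

*Proof.* We fix a small absolute constant $\varepsilon$ and then take $c$ large.

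*The data.* Consider $s$ independent uniform unit vectors in $\mathbb R^{2s}$. Let $P$ be the projection onto the orthogonal complement of their span. For fixed $x,y$, each of the following fails with probability at most $O(e^{-\Omega(\varepsilon^2s)})$:

(a) the eigenvalues of their Gram matrix lie in $[0.06,3.5]$;

(b) $|x^TPy-\frac12x^Ty|\le\frac\varepsilon2\|x\|\|y\|$.

For (a), the singular values of a standard Gaussian $2s\times s$ matrix lie within $\sqrt s+t$ of $\sqrt{2s}$, except with probability $2e^{-t^2/2}$ [Davidson and Szarek, 2001, Theorem II.13], and its column norms concentrate around $\sqrt{2s}$. Property (b) follows by polarization from the concentration of $\|Px\|^2$ around $\|x\|^2/2$ for a uniformly random projection of half rank [Dasgupta and Gupta, 2003, Lemma 2.2].

Choose unit vectors $u_1,\dots,u_l$ whose empirical distribution approximates the uniform one and is invariant under coordinate permutations and sign changes. With a fine approximation and enough repetitions of each vector, a random $s$-subset can be coupled with an independent uniform sample to any prescribed accuracy, except with probability $1/(2\kappa)$. The projection $P$ is uniformly continuous on a neighborhood of the configurations satisfying (a). Hence, for any two fixed pairs $(x,y)$, the subset satisfies (a) with the interval $[1/20,4]$ and (b) with $\varepsilon$ in place of $\varepsilon/2$, with probability at least $1-1/\kappa$.

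Let $A_i=L(0,u_i)(0,u_i)^T$. By invariance, $H=\operatorname{diag}(1,hI)$ with $h=1+L/(2s)\ge1/\varepsilon$.

*The CG direction.* Under (a), the eigenvalues of $H_S$ other than $1$ lie in $[b/80,b]$, where $b=1+4L/s$. Moreover, $\|H_S^{-1}-\operatorname{diag}(1,P)\|\le20s/L\le\varepsilon$.

If CG takes $q$ steps, apply (8) with $Q(x)=(1-x)(1-x/b)^{q-1}$. This gives
$$\|r^q\|\le\kappa^{3/2}(79/80)^{q-1}\|g\|\le\varepsilon\|g\|.$$
If CG stops earlier, its residual is at most $\sigma\|g\|\le\varepsilon\|g\|$. In either case,
$$\|d+\operatorname{diag}(1,P)g\|\le2\varepsilon\|g\|. \tag{19}$$

*The recursion.* We show by induction that, as long as (a) and (b) hold, $g_k$ is a nonzero multiple of $(1,\gamma_k)$ with $a_k\equiv\|\gamma_k\|^2\in[3/2,9]$. Choose $g_0$ of this form.

By (19), $d_k$ is a multiple of $(1,v_k)$ with $v_k=P\gamma_k+O(\varepsilon)$. For $k\ge1$, step 3 makes $g_k$ orthogonal to $d_{k-1}$, so $\gamma_k^Tv_{k-1}=-1$. The vectors $\gamma_k$ and $v_{k-1}$ are determined before $S_k$ is drawn. Applying (b) to the pairs $(\gamma_k,\gamma_k)$ and $(\gamma_k,v_{k-1})$ gives
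$$\|v_k\|^2=\frac{a_k}2+O(\varepsilon),\qquad\gamma_k^Tv_k=\frac{a_k}2+O(\varepsilon),\qquad v_k^Tv_{k-1}=-\frac12+O(\varepsilon).$$

Rescale so that $g_k=(1,\gamma_k)$, and write $p_k=-h^{-1}[\beta_1(1,v_k)+\beta_2(1,v_{k-1})]$. For $\bar d_k=d_{k-1}$, the optimality conditions of step 3 are, up to $O(\varepsilon)$ in each entry,
$$\begin{pmatrix}a_k&-1\\-1&a_{k-1}\end{pmatrix}\begin{pmatrix}\beta_1\\\beta_2\end{pmatrix}=\begin{pmatrix}2+a_k\\0\end{pmatrix}.$$
The determinant is at least $5/4$. With $t=1/a_{k-1}\le2/3$,
$$\beta_1=\frac{2+a_k}{a_k-t}+O(\varepsilon),\qquad\beta_2=t\beta_1+O(\varepsilon).$$
If $\bar d_k=0$, the same formulas hold with $t=0$ and $\beta_2=0$.

The next gradient is $\big(1-(\beta_1+\beta_2)/h,\ \gamma_k-\beta_1v_k-\beta_2v_{k-1}\big)$. Expanding the squared norm of its second block gives $a_{k+1}=F(a_k,t)+O(\varepsilon)$, where
$$F(a,t)=\frac{a^2/2+at+2+4t}{a-t}.$$
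This function increases with $t$, and $F(a,0)=a/2+2/a\ge2$. Further, $F(\cdot,2/3)$ is convex on $[3/2,9]$, with end values $8.15$ and $6.14$. For small $\varepsilon$ we conclude that $a_{k+1}\in[3/2,9]$.

Finally, $\delta_k^2=-g_k^Tp_k=O(1/h)$, while $\nu_k^2\ge1$. Each sample has the required properties with conditional probability at least $1-1/\kappa$. By (13),
$$\mathbb E\Delta_k\ge\big((1-1/\kappa)(1-O(s/\kappa))\big)^k\Delta_0.\qquad\square$$

## 7 Conclusions

For regularized convex losses and random samples, we have strengthened the asymptotic convergence theorem of Wang et al. [2015] to a rate that holds for every sample size, CG limit and CG tolerance. The three approximations contribute additively. Over the class of second directions allowed in their theorem, each contribution is necessary, and so is the logarithm in a wide range of sample sizes.

Some issues remain open. Outside that range, our bounds can differ by a factor of order $\log(4\rho s)$. For the particular rule $\bar d_k=d_{k-1}$, only the term $\kappa/s$ is shown to persist over all iterations. Our rates do not cover non-convex problems such as deep networks. Finally, the lower bounds concern this algorithm only. Methods that also sample gradients, such as that of Johnson and Zhang [2013], can have a smaller total cost.
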